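# Characterizing Quantum Advantage in Mixed Policies: Where Entanglement Helps and by How Much

Claude

*Autonomous unpublished manuscript*

## Abstract

A context that only correlates several actions cannot improve an optimal policy, since it can be fixed at its best value. This principle is used to prune policy spaces from a causal graph, and it can fail when the actions share an entangled state. We determine from the graph exactly when it fails. We give a polynomial-time test for arbitrary mixed policy scopes, allowing unobserved confounders, forgetting, and actions that observe one another. If a scope passes, no no-signalling resource raises its optimal reward in any model. If it fails, one entangled pair of qubits raises it in some model. When every action is a parent of the reward, a second test settles the size of the advantage. Either the ratio of optimal rewards is bounded by a constant that does not depend on the model, or there are models in which entangled policies almost always succeed and classical policies almost never do. Quantum and general no-signalling resources give the same classification.

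## 1 Introduction

Many decisions are made in several places, each with its own information. A causal graph tells a designer, before any data are collected, which information is worth supplying. Lee and Bareinboim [1] formalized this question through *mixed policy scopes*, which list the variables to be intervened on and the contexts available to each. Their criterion for redundancy goes beyond the classical one [2] by removing contexts whose only role is to correlate actions. Complete criteria for soluble diagrams, and partial converses beyond them, followed [3, 4].

The removal rests on fixing a common cause at its best value. An entangled state has no such value, and the first example of the argument in [1] (its Fig. 5b) has the structure of a Bell experiment [5, 6]. There, a shared classical signal is useless while a shared quantum state can be useful. We ask which scopes have this property.

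Team theory has studied no-signalling and quantum correlations for some time [7–9], with recent work on applications and learning [11, 12]. They do not help under perfect recall and may help without it [8]. Cost structures admitting an advantage have been classified for binary static teams [10]. Advantages are known in the instrumental graph [13] and over a noiseless channel [14]. They are unbounded in Bell games [15] but bounded in point-to-point channel coding [16]. To our knowledge, no criterion for general diagrams was known, either for the existence of an advantage or for its size. The comparison of classical and non-classical *observational* distributions on a graph [17] is a different problem, because there no mechanism is optimized.

As an illustration, let $C$ be a noisy reading of a state $W$, and let the reward $Y$ have parents $W,X_1,X_2$. Consider

$$\mathcal S_a=\{\langle X_1,\{C\}\rangle,\langle X_2,\{W,X_1\}\rangle\},\quad \mathcal S_b=\{\langle X_1,\{W\}\rangle,\langle X_2,\{X_1\}\rangle\},\quad \mathcal S_c=\{\langle X_1,\{C\}\rangle,\langle X_2,\{W\}\rangle\}.$$

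None of these scopes has perfect recall. Under $\mathcal S_a$ entanglement never helps. Under $\mathcal S_b$ it can help, but only by a constant factor. Under $\mathcal S_c$ it can raise the reward from nearly 0 to nearly 1, although $X_2$ observes the entire state.

**Contributions** (i) We give a sound and complete graphical criterion for the existence of a quantum advantage in an arbitrary scope (Thm. 1). (ii) For rewards that may depend directly on all actions, as in the standard model of team theory [9], we give a sound and complete criterion for the advantage to be bounded (Thm. 2). Both criteria take polynomial time. They also have a classical reading. The no-signalling optimum is a linear programming relaxation of policy optimization, so the theorems identify the graphs on which this relaxation is exact and those on which its gap is bounded.

**Preliminaries** We use structural causal models (SCMs) [18] with finite domains and a reward $Y\in[0,1]$. Unobserved confounders are drawn as root vertices. A scope $\mathcal S=\{\langle X,\mathbf C_X\rangle\}_{X\in\mathbf X}$ on a graph $\mathcal G$ replaces the parents of each action $X$ by $\mathbf C_X$, and the resulting graph must be acyclic [1]. We write $\mathcal H$ for that graph restricted to $Y$ and its ancestors. Its vertices other than $Y$ and the actions are *chance variables*. An SCM specifies all domains, including those of the actions, and a kernel $P(v\mid \mathbf{pa}_V)$ for each non-action. We say that $X$ *sees* $V$ if $V\in\mathbf C_X$. The set $An(\mathbf T)$ consists of $\mathbf T$ and its ancestors. Walks may repeat vertices and ignore the direction of edges. Proofs are in the appendices.

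## 2 Assisted Policies: Fundamentals & Basic Results

**Definition 1** (Assisted policy). A *box* is a conditional distribution $B((x)_{X\in\mathbf X}\mid(\mathbf c_X)_{X\in\mathbf X})$, with one input and one output for each action. It is *no-signalling* if the marginal of each set of outputs depends only on the corresponding inputs. It is *quantum* if

$$B(\mathbf x\mid\mathbf c)=\langle\psi|\bigotimes_X M^X_{x\mid\mathbf c_X}|\psi\rangle$$

for a state $\psi$ and local measurements $M^X$. A no-signalling box induces the distribution

$$P_B(\mathbf v)=B(\mathbf x\mid\mathbf c)\prod_{V\notin\mathbf X}P(v\mid\mathbf{pa}_V).\tag{1}$$

Let $\mu^{\rm q}_{\mathcal S}$ and $\mu^{\rm ns}_{\mathcal S}$ be the suprema of $\mathbb E[Y]$ over quantum and no-signalling boxes. Let $\mu^*_{\mathcal S}$ be the optimum over ordinary, or *classical*, policies. It is attained by a deterministic policy and is unchanged by shared randomness. Clearly $\mu^*_{\mathcal S}\le\mu^{\rm q}_{\mathcal S}\le\mu^{\rm ns}_{\mathcal S}$.

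**Proposition 1.** *The law of an ancestral set under $P_B$ is given by Eq. (1) restricted to that set, with the marginal box of its actions.*

Both criteria repeatedly ask what a set of actions would want to know if its members could pool their observations. The answer is a version of the requisite observations of [2, 19].

**Definition 2** (Stage). A *stage* is a set of actions $\mathbf A$ with a target set $\mathbf T$. Let $\mathbf I$ consist of $\mathbf A$ and all its contexts. Let $\mathcal H_{\mathbf A}$ be $\mathcal H$ without the edges into actions outside $\mathbf A$.

A walk in $\mathcal H_{\mathbf A}$ from $V\in\mathbf I$ to $T\in\mathbf T$ is *open* if it has length zero, or if $T\notin\mathbf I$ and its interior vertices lie in $\mathbf I$ exactly when they are colliders. The *requisite set* $\mathbf R$ consists of the vertices of $\mathbf I$ that have an open walk. We write $\mathbf N$ for the chance variables in $\mathbf R$, and $\mathbf D$ for the actions in $\mathbf R\setminus\mathbf A$.

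For a sequence of stages, all these sets carry the index of their stage.

**Lemma 1.** *(i) Every collider of an open walk lies in $\mathbf N$. A nontrivial open walk from an action starts with an edge out of that action.*

*(ii) Fix the actions outside $\mathbf A$ at constants and use any no-signalling box on $\mathbf A$. The law of $\mathbf T$ given $\mathbf I$ equals the law that $\mathbf T$ has given $\mathbf R$ when the actions in $\mathbf A$ are independent and uniform. In particular, it does not depend on the box.*

## 3 Scopes with No Quantum Advantage

We attempt backward induction with pooled information, and then check that the resulting rules can be carried out. Call an action of $\mathbf A$ *terminal* if no other action of $\mathbf A$ descends from it.

**Definition 3** (Reducible scope). Put $\mathbf A_1=\mathbf X$ and $\mathbf T_1=pa(Y)$. While $\mathbf A_k\ne\emptyset$, choose a terminal $Z_k\in\mathbf A_k$ that sees all of $\mathbf N_k$, and put

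$$\mathbf T_{k+1}=\mathbf R_k\setminus\{Z_k\},\qquad \mathbf A_{k+1}=\mathbf X\cap An(\mathbf T_{k+1}).$$

This *elimination* is *stuck* if there is no such action. A variable is *known to* $X$ if $X$ sees it, or if it is some $Z_j$ and every member of $\mathbf T_{j+1}$ is known to $X$. The scope is *reducible* if the elimination finishes and, for every $k$, all of $\mathbf T_{k+1}$ is known to $Z_k$.

Note that $\mathbf A_{k+1}\subseteq\mathbf A_k\setminus\{Z_k\}$, and that an action in the target remains there until it is chosen.

**Theorem 1.** *For every scope $\mathcal S$, the following are equivalent.*

1. *$\mathcal S$ is reducible.*
2. *$\mu^{\rm ns}_{\mathcal S}=\mu^*_{\mathcal S}$ in every SCM.*
3. *$\mu^{\rm q}_{\mathcal S}=\mu^*_{\mathcal S}$ in every SCM.*
4. *In no SCM can two actions that share one maximally entangled pair of qubits achieve more than $\mu^*_{\mathcal S}$.*

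*The verdict does not depend on the choices made in the elimination.*

Each requisite set is found by a reachability computation, so the test takes polynomial time. The optimal values are continuous in the kernels. An advantage therefore persists on an open set of models, including strictly positive ones.

In $\mathcal S_a$ we have $\mathbf N_1=\{W\}$, and we eliminate $X_2$, leaving $\mathbf T_2=\{W,X_1\}$. Next we eliminate $X_1$, leaving $\mathbf T_3=\{C\}$. Each action sees what it needs, so $\mathcal S_a$ is reducible. In $\mathcal S_c$ the elimination is the same, but $X_1$ is not known to $X_2$. In $\mathcal S_b$ the only terminal action does not see $W$, and the elimination is stuck.

If all actions may draw on the same pool of contexts, any scope extends to a reducible one: order the actions topologically and give each the contexts of its predecessors. Thus the unrestricted optimum over mixed policies in [1] cannot be beaten by entanglement. The advantage arises when the scope is constrained, as it is when the actions belong to different agents.

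## 4 The Size of the Advantage

*In this section every action is a parent of $Y$.* Scope $\mathcal S_b$ suggests what limits an advantage. Its actions are ordered by knowledge, since $X_1$ can predict everything that $X_2$ will see, although this order runs against time. We therefore sort the actions from the best informed to the least informed.

**Definition 4** (Layered scope). Put $\mathbf A_1=\mathbf X$ and $\mathbf T_1=pa(Y)$. The *level* $\mathbf L_k$ consists of the actions of $\mathbf A_k$ that see all of $\mathbf N_k\cup\mathbf D_k$. Put

$$\mathbf A_{k+1}=\mathbf A_k\setminus\mathbf L_k,\qquad\mathbf T_{k+1}=\mathbf T_k\cup\mathbf N_k.$$

Stop if $\mathbf A_{k+1}=\emptyset$. Otherwise choose a *pivot* $Q_k\in\mathbf N_k\cup\mathbf D_k$ that no action of $\mathbf A_{k+1}$ sees. If there is none, this *layering* is *stuck* at stage $k$.

If it finishes, cut the sequence of levels before each $k$ with $\mathbf D_k=\emptyset$. The pieces are *blocks*. For $Z\in\mathbf L_k$, in a block with levels $s,\dots,\ell$, define

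$$dep(Z)=\begin{cases}\mathbf N_s&\text{if }k=s\text{ and }Z\notin\mathbf D_{s+1},\\ \mathbf N_k\cup\dots\cup\mathbf N_\ell&\text{otherwise.}\end{cases}$$

The scope is *layered* if the layering finishes and, for all $X\in\mathbf L_i$ and $Z\in\mathbf L_k$ with $i\le k$ (including $X=Z$),

$$X\text{ sees }Z\quad\text{or}\quad X\text{ sees all of }dep(Z).\tag{2}$$

Here $\mathbf D_k$ is simply the set of actions in levels before $k$ that some action of $\mathbf A_k$ sees. Condition (2) asks each action to see, or be able to recompute, every action that is no better informed than itself.

**Theorem 2.** *Suppose that all $n$ actions of $\mathcal S$ are parents of $Y$.*

1. *If $\mathcal S$ is layered, then $\mu^{\rm ns}_{\mathcal S}\le(4n+2)^n\mu^*_{\mathcal S}$ in every SCM.*
2. *Otherwise, for every $\varepsilon>0$ there is an SCM with $\mu^{\rm q}_{\mathcal S}\ge1-\varepsilon$ and $\mu^*_{\mathcal S}\le\varepsilon$.*

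**Corollary 1.** *For such scopes, the supremum of $\mu^{\rm q}_{\mathcal S}/\mu^*_{\mathcal S}$ over SCMs with $\mu^*_{\mathcal S}>0$ is as follows. The same holds for $\mu^{\rm ns}_{\mathcal S}/\mu^*_{\mathcal S}$.*

| Scope | Supremum | Example |
|---|---|---|
| reducible | $1$ | $\mathcal S_a$ |
| layered, not reducible | finite and greater than $1$ | $\mathcal S_b$ |
| not layered | $\infty$ | $\mathcal S_c$ |

The second line in the definition of $dep$ is needed. Add a third parent $X_3$ of $Y$ to the running example, and take

$$\{\langle X_1,\{W,C\}\rangle,\ \langle X_2,\{C,X_1\}\rangle,\ \langle X_3,\{W,X_2\}\rangle\}.$$

The levels are $\{X_1,X_3\}$ and $\{X_2\}$, with $\mathbf N_1=\{W\}$ and $\mathbf N_2=\{C\}$. The reading $C$ tells $X_1$ nothing new about the state. It does tell $X_1$ how $X_2$ will respond, so $dep(X_1)=\{W,C\}$. Since $X_3$ sees neither $X_1$ nor $C$, the advantage is unbounded. Letting $X_3$ see $X_1$ makes it bounded.

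The upper bound rounds a box to nested random codebooks, one for each level. This develops the idea behind the single-channel arguments of [16, 21]. For the lower bounds in both theorems, we embed two-player games in the graph and prevent the remaining actions from helping the players to cheat.

## 5 Conclusions

We characterized the scopes in which a shared non-classical resource can improve the optimal reward. Whenever any no-signalling resource helps in some model, one entangled pair helps in some model. For rewards that depend on all actions, we also characterized when the improvement is bounded. We have not optimized the constant in Thm. 2. We leave open the size of the advantage when some actions are not parents of the reward, a case that includes coding over general relay networks.

## A Basic Results and Three Games

*Proof of Prop. 1.* Sum out the other vertices in reverse topological order. When a vertex is summed, it is no longer an argument of any other mechanism or an input of the box. A kernel sums to one. Summing an output of the box removes the dependence on its input. □

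*Proof of Lemma 1.* (i) Suppose that the next vertex after $V$, in the direction of $\mathbf T$, is a parent of $V$. That parent is the endpoint or a non-collider, so it lies outside $\mathbf I$. In $\mathcal H_{\mathbf A}$ all parents of actions lie in $\mathbf I$, so $V$ is a chance variable. If $V$ is a collider, the rest of the walk is open, so $V\in\mathbf N$.

(ii) The box factor in Eq. (1) is a function of $\mathbf I$ and cancels on conditioning. We may thus take uniform actions. It remains to show that $\mathbf R$ d-separates $\mathbf T\setminus\mathbf R$ from $\mathbf I\setminus\mathbf R$. Otherwise some walk joins these sets with its colliders in $\mathbf R$ and its non-colliders outside $\mathbf R$. Follow it from $\mathbf T$ to its first vertex in $\mathbf I\setminus\mathbf R$. Since $\mathbf T\cap\mathbf I\subseteq\mathbf R$, this part is open. Its last vertex then lies in $\mathbf R$, a contradiction. □

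We use three known games. Questions are independent and uniform. The classical bounds allow shared randomness, since it can be fixed.

**CHSH** [6]. Two players receive bits $a,b$ and answer bits $x,y$ without communicating. They win if $x\oplus y=ab$. The classical value is $3/4$. One entangled pair achieves $(2+\sqrt2)/4$.

**The channel game** [14]. A sender receives a two-element subset of $\{0,1\}^2$ and sends one bit $m$. The receiver must name an element of the subset. A deterministic receiver has at most two possible outputs, so the classical value is at most $5/6$.

With the state $(|00\rangle+|11\rangle)/\sqrt2$, the receiver measures $\sigma_z$ if $m=0$ and $\sigma_x$ if $m=1$, obtains $(-1)^y$, and names $(m,y)$. For a subset $\{(m,0),(m,1)\}$ the sender sends $m$ and wins. For a subset $\{(0,y_0),(1,y_1)\}$ she measures $((-1)^{y_0}\sigma_z-(-1)^{y_1}\sigma_x)/\sqrt2$ and sends $m$ on outcome $(-1)^m$. This wins with probability $(2+\sqrt2)/4$. The overall value is $(4+\sqrt2)/6>5/6$.

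**Hidden matching** [15, 22]. We need a repeated version and include its analysis.

**Lemma 2.** *For every $\varepsilon>0$ there is a game that entangled players Alice and Bob always win without communicating, and that classical players win with probability at most $\varepsilon$ even if Bob sees Alice's answer.*

*Proof.* Play $k$ independent copies of the following game, and require a win in all. Alice receives $f:\mathbb F_2^d\to\mathbb F_2$ and answers $x\in\mathbb F_2^d$. Bob receives a nonzero $h\in\mathbb F_2^d$ and answers $(i,y)$. They win if

$$y=f(i)+f(i+h)+x\cdot h.$$

Given a maximally entangled state, Alice measures in the basis $2^{-d/2}\sum_i(-1)^{f(i)+x\cdot i}|i\rangle$, which leaves Bob with the same vector. Bob measures in the basis $(|i\rangle\pm|i+h\rangle)/\sqrt2$, and they win.

Alice has $2^t$ answers, where $t=kd$. Fix Bob's classical rule. Let $w_x(f)$ be the winning probability when Alice has questions $f$ and gives answers $x$. Then $\mathbb E_f[w_x(f)^t]$ is the probability of winning against $t$ independent questions for Bob.

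Reveal these questions one at a time, together with the function values that Bob's answers refer to. At most $2t$ points are revealed in each copy. With probability at least $1-\delta$, where $\delta=2kt^2/(2^d-1)$, no new $h$ is a difference of two revealed points of its copy. Each of the $k$ equations then involves a fresh uniform bit. Hence $\mathbb E[w_x^t]\le(2^{-k}+\delta)^t$, and

$$\mathbb E\max_xw_x\le\Big(\sum_x\mathbb E[w_x^t]\Big)^{1/t}\le2(2^{-k}+\delta).$$

Choose $k$ large, and then $d$ large. □

## B Embedding Games in a Causal Graph

Fix the stages $1,\dots,K$ of an elimination or a layering, the last of which may be stuck. Put $\mathbf R_0=pa(Y)$. The *rank* of an action is the largest $k\le K$ for which it lies in $\mathbf A_k$. In both procedures:

- The sets $\mathbf A_k$ and $\mathbf I_k$ decrease. A vertex outside $\mathbf I_k$ is seen only by actions of rank less than $k$.
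- $\mathbf T_k\subseteq\mathbf R_0\cup\dots\cup\mathbf R_{k-1}$.
- Each completed stage has a *reporter*, an action of rank $k$ that sees $\mathbf N_k$ and has a directed open walk. Take $Z_k$, or any member of $\mathbf L_k$.

We always stop open walks at their first visit to an action of $\mathbf T_k$. Their vertices outside $\mathbf I_k$ are then chance variables, except that in a layering the endpoint may be an action of smaller rank. Indeed, in a layering all actions lie in $\mathbf T_k$. In an elimination, an action outside $\mathbf A_k$ on an open walk would be an ancestor of $\mathbf I_k$, whereas all such actions lie in $\mathbf A_k$.

A *game* on these stages consists of the following.

- Independent random *questions* are placed at vertices.
- Each action has a finite set of *answers*, a singleton unless stated otherwise. It sees the questions and answers at its contexts. Chance variables may copy an answer along a directed path.
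- A *message of stage $j$* is a function, possibly with fresh noise, of the question or answer at one vertex of $\mathbf R_j$.
- The payoff, in $[0,1]$, is a function of the messages.

Questions are placed at actions only in a layering, at some member of $\mathbf D_j$, and such a question is itself a message of stage $j$. In a layering all answers are messages of stage 0.

In the *generous* version of a game, an action of rank $i$ also sees every message of stage greater than $i$. This creates no cycles. In a layering those messages depend only on questions, and in an elimination they depend only on questions and on actions of rank greater than $i$.

At a stuck stage we allow two kinds of messages: answers of actions that have directed open walks, and entire questions. The questions must have open walks whose colliders are all seen by one action of $\mathbf A_K$ with a directed open walk. That action serves as the reporter.

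**Lemma 3** (Embedding). *For every game and $\varepsilon>0$ there is an SCM with the following properties. Every quantum strategy for the game gives a policy with the same expected reward and the same shared state. Moreover, $\mu^*_{\mathcal S}$ exceeds the classical value of the generous game by at most $\varepsilon$.*

The idea of checking a decision's report along an active path comes from [3, 4]. We combine it with Kilian's randomization of permutation products [20], so that a report also hides what it carries.

*Proof.* **Construction.** We add coordinates to the vertices by two recursive operations. Each visit of a walk to a vertex uses new coordinates. The new coordinates of an action are its *duties*.

To *plant* a fresh random variable at a chance vertex, draw it there. To plant it at an action of rank $i$, plant it at $Q_i$, send it from $Q_i$ at stage $i$, and give the action the duty of repeating it.

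To *send* $m$ from $V$ at stage 0, let $Y$ read it. At a stage $j\ge1$, take an open walk from $V$ to some $T\in\mathbf T_j$, directed if possible. If the walk is directed from $V$ to $T$, copy $m$ along it and send it from $T$ at an earlier stage.

Otherwise let $O_1,\dots,O_p$ be the colliders of the walk, counting $V$ as $O_1$ if the first edge points into $V$. The walk consists of a directed path from $V$ to $O_1$, followed by segments

$$O_i\leftarrow\cdots\leftarrow F_i\to\cdots\to O_{i+1},\qquad O_{p+1}=T,$$

where possibly $F_p=T$. Take a large set $\Omega$ containing the range of $m$. Plant independent uniform permutations $U_i$ of $\Omega$ at the $F_i$, and copy them along their segments. Copy $m$ along the initial path. The colliders store no copies, only the *labels*

$$o_1=U_1(m),\qquad o_i=U_iU_{i-1}^{-1}\quad(i\ge2).$$

By Lemma 1(i) the reporter sees all labels. Its duty is to *report* $o_p\cdots o_2(o_1)=U_p(m)$. Send its report along its directed open walk, and send $U_p$ from $T$ at an earlier stage. Any fresh noise in $m$ is drawn by the first mechanism that uses $m$.

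Now plant all questions and send all messages. For a question at a stuck stage, use the walk provided. If it starts with an edge into $V$, plant the question at $F_1$, copy it down to $V$, and send it along the rest of the walk. The reporter then need not see $V$.

The recursion ends because the stages decrease. The number of operations does not depend on the sizes of the sets $\Omega$.

The reward decodes in increasing order of stage, by applying $U_p^{-1}$ to each report. It is zero if a decoded value is outside its range or a repeated value is wrong. Otherwise it is the payoff of the game. Performing all duties correctly gives the first assertion.

**Deviations do not pay.** Fix a deterministic policy. Let run $i$ be the process in which the duties of all ranks below $i$ are overwritten by their correct values. Runs $i$ and $i+1$ coincide unless a duty of rank $i$ is wrong in run $i$.

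If all reports of rank $i$ are correct, a wrong repetition of rank $i$ is detected. Consider therefore a wrong report of rank $i$. In run $i$ the reward recovers this report and the true $U_p$. The report escapes detection only if $U_p^{-1}$ maps it into the range of $m$.

Take a union bound over the game answers of ranks below $i$, holding them constant. Their number of possible values does not depend on any $\Omega$. Actions of rank at least $i$ see permutations of stages at most $i$ only through labels and correct reports, which are functions of labels. This is because all copies of those permutations, including the copies at pivots, lie outside $\mathbf I_i$.

For every fixed $m$, the labels of one operation are independent and uniform. In the joint distribution, sum out the permutations of stages $1,\dots,i-1$, in this order. Each sum is a constant. Given $m$, the labels, and everything seen by ranks at least $i$, a permutation $U_p$ of stage $i$ is therefore uniform subject to its value at $m$.

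A wrong report thus escapes with probability at most $|\mathrm{range}(m)|/|\Omega|$. Choose each $\Omega$ large once the range of its message is fixed. The reward in run 1 then exceeds that in run $K+1$ by at most $\varepsilon$.

**Correct duties reveal nothing more.** In run $K+1$, draw all labels in advance as shared randomness. For each operation and each possible $m$, also draw its permutations from their law given $m$ and the labels. Use the draw that belongs to the actual $m$. This preserves the joint law, since the law of the labels does not depend on $m$.

Labels and reports are now functions of shared randomness. Every other added coordinate, apart from the questions at their intended vertices, is a function of shared randomness and of the game message from which it originates. It is seen only by ranks below the stage of that message. So run $K+1$ is a classical strategy for the generous game. □

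**Lemma 4** (Stuck stages). *Let $\mathbf M\subseteq\mathbf A$ be nonempty, and suppose that none of its members sees all of $\mathbf R\setminus\mathbf A$. For $X\in\mathbf M$, let $\mathbf R^X$ be the set of vertices in $\mathbf R\setminus\mathbf A$ that have an open walk whose colliders $X$ sees. Then for some $X\in\mathbf M$ one of the following holds.*

*(a) There are $X'\in\mathbf M$ and $V,V'\in\mathbf R^X$ such that $X$ sees $V$ but not $V'$, and $X'$ sees $V'$ but not $V$.*

*(b) Some $V'\in\mathbf R^X$ is seen by no member of $\mathbf M$.*

*Proof.* Choose $X$ so that $\mathbf K_X=\mathbf R^X\cap\mathbf C_X$ is as large as possible. Take an open walk from a vertex of $\mathbf R\setminus\mathbf A$ that $X$ does not see. Among that vertex and the colliders, let $V'$ be the last one that $X$ does not see. Then $V'\in\mathbf R^X$.

If (b) fails, some $X'\in\mathbf M$ sees $V'$. The colliders of the walks defining $\mathbf R^X$ lie in $\mathbf K_X$. If $X'$ saw all of $\mathbf K_X$, we would have $\mathbf K_{X'}\supseteq\mathbf K_X\cup\{V'\}$, contrary to the choice of $X$. This gives (a). □

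## C Proof of Theorem 1

Clearly $2\Rightarrow3\Rightarrow4$. We show that a successful elimination implies 2 and that an unsuccessful one refutes 4. This also shows that the choices do not matter.

**Soundness.** Put $g_1(\mathbf T_1)=\mathbb E[Y\mid pa(Y)]$. Only actions of $\mathbf A_k$ are ancestors of $\mathbf T_k\cup\mathbf I_k$. By Prop. 1 and Lemma 1, there is a function $h_k$, independent of the box, with $\mathbb E[g_k\mid\mathbf I_k]=h_k(\mathbf R_k)$. Set it to zero at impossible values. Put $g_{k+1}(\mathbf T_{k+1})=\max_{z_k}h_k$, with maximizer $\sigma_k(\mathbf T_{k+1})$. For every no-signalling box,

$$\mathbb E[g_k]=\mathbb E[h_k]\le\mathbb E[g_{k+1}].$$

The last expectation in this chain does not depend on the box.

By downward induction on $k$, there are classical rules with $Z_k=\sigma_k(\mathbf T_{k+1})$. Indeed, $Z_k$ reads the arguments it sees and recomputes each other argument $Z_j$ by $\sigma_j$. Let actions that are never chosen be constant. This policy makes every inequality an equality, so $\mu^*_{\mathcal S}=\mu^{\rm ns}_{\mathcal S}$.

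**Completeness.** By Lemma 3 it suffices to find a game in which one entangled pair beats every classical strategy for the generous version.

*The elimination is stuck at stage $k$.* Apply Lemma 4 to the terminal actions of $\mathbf A_k$, all of which have directed open walks. All messages below have stage $k$, so the generous version gives the players nothing extra.

In case (a), let $X$ and $X'$ play CHSH with questions at $V$ and $V'$. Both are terminal, so neither sees the other.

In case (b), choose $Z\in\mathbf A_k$ that sees $V'$ and has no descendant in $\mathbf A_k$ that sees $V'$. It is not terminal, so there is a directed path from $Z$ to a terminal action. Place the question of the channel game at $V'$. Let $Z$ answer one bit, let the later actions on the path answer in $\{0,1\}^2$, and let the chance variables on it copy their predecessors. The answer of the last action is scored.

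Classically, that answer is a function of the bit of $Z$, so the value is at most $5/6$. With an entangled pair, $Z$ and the next action on the path achieve $(4+\sqrt2)/6$, while the others pass the result on.

*The elimination finishes, but some member of $\mathbf T_{k+1}$ is not known to $Z_k$.* Take the largest such $k$. Every such member is an action. Let $V_1=Z_{j_1}$ be the one of largest index. Given $V_i=Z_{j_i}$, choose $V_{i+1}\in\mathbf T_{j_i+1}$ not known to $Z_k$. The indices increase, so the sequence ends at a chance variable $V_p$. The action $Z_k$ sees none of $V_1,\dots,V_p$.

Each $V_i$ with $i<p$ sees a later member of the sequence. Otherwise $V_p,V_{p-1},\dots,V_{i+1}$ would in turn be unknown to $V_i$, contrary to the choice of $k$.

There is also a chance variable $Q\in\mathbf T_{k+1}\setminus\mathbf I_{j_1}$. Suppose not. Inductively, $\mathbf T_j\subseteq\mathbf I_j$ and $\mathbf R_j=\mathbf T_j$ for $k<j\le j_1$. So $\mathbf T_{j_1+1}$ is a subset of $\mathbf T_{k+1}$ consisting of chance variables and actions of index above $j_1$. All of these are known to $Z_k$, and hence so is $V_1$, a contradiction.

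Place uniform bits $a$ at $Q$ and $b_p$ at $V_p$. Each $V_i$ with $i<p$ answers a bit $b_i$. In addition, $V_1$ answers a bit $y$ and $Z_k$ answers a bit $x$. The messages are:

- $a,x,b_1,y$, at stage $k$;
- for each $i<p$, a copy of $b_{i+1}$ that is independently erased with probability $1/2$, at stage $j_i$.

The payoff is

$$(1-\eta)\,\mathbb 1[\text{all unerased }b_i\text{ agree}]+\eta\,\mathbb 1[b_2,\dots,b_p\text{ are erased and }x\oplus y=ab_1].$$

Fix a deterministic strategy for the generous game. The event $b_i\ne b_{i+1}$ is independent of the erasure of these two bits, since no action of rank at least $j_i$ sees either message. The first indicator is therefore almost surely one only if $b_1=\dots=b_p$ almost surely. There are finitely many strategies, so for small $\eta>0$ every optimal strategy has this property.

Condition on all erasures occurring. Then $x$ is a function of $a$, because $Z_k$ sees no $V_i$. Also $y$ is a function of $b_p$, because no $V_i$ sees $Q$ or $Z_k$. The CHSH condition thus holds with probability at most $3/4$.

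With an entangled pair, each $V_i$ copies a later bit that it sees, and $Z_k$ and $V_1$ win CHSH with probability $(2+\sqrt2)/4$. □

## D Proof of Theorem 2

We use one observation in both directions. Let $s$ be the first level of a block containing level $j>s$. Each action of $\mathbf L_j$ sees some action of $\mathbf D_j$, and that action has rank at least $s$ because $\mathbf D_s=\emptyset$. Repeating this step gives a directed path of actions, with increasing ranks, from $\mathbf L_s\cap\mathbf D_{s+1}$ to any given member of $\mathbf L_j$. We call it a *descent*.

### D.1 Layered Scopes

Fix a no-signalling box and a block with levels $s,\dots,\ell$. Write

$$h=\ell-s+1,\qquad\mathbf E=\mathbf A_{\ell+1},\qquad\mathbf N_{\ge k}=\mathbf N_k\cup\dots\cup\mathbf N_\ell.$$

Let $\mathbf x_k$ denote a value of $\mathbf L_k$.

**Claim 1.** *(i) Every action that is an ancestor of $\mathbf N_{\ge s}$ lies in $\mathbf E$. (ii) For every $k$, no action outside $\mathbf A_k\cup\mathbf D_k$ is an ancestor of $\mathbf I_k$ in $\mathcal H_{\mathbf A_k}$.*

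*Proof.* No action of rank at most $k$ is an ancestor of a variable $V\in\mathbf N_k$. Such an action would see neither $V$ nor the members of $\mathbf L_k$, which are children of $V$, contrary to (2). An action of rank in $(k,\ell]$ ends a descent. The first action of that descent sees all of $\mathbf N_{\ge s}$, by (2) with $X=Z$. Acyclicity now gives (i).

For (ii), the first vertex of $\mathbf I_k$ on such a directed path would belong to $\mathbf N_k$, which we have just excluded. □

**Nested distributions.** Let $P^k$ be the law obtained by fixing the actions outside $\mathbf A_k$ and using the marginal box on $\mathbf A_k$. By Claim 1 and Prop. 1, the law of $(\mathbf I_k,\mathbf N_{\ge s})$ under $P^k$ depends only on the fixed value $\mathbf d_k$ of $\mathbf D_k$. For $k=s$ it is the actual law. Since $\mathbf D_{\ell+1}=\emptyset$, the law of $(\mathbf E,\mathbf N_{\ge s})$ is the same for all $s\le k\le\ell$.

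By Lemma 1 and Claim 1(i), the law of $\mathbf N_s,\dots,\mathbf N_{k-1}$ given $\mathbf I_k$ under $P^k$ depends only on $(\mathbf n_k,\mathbf e)$, and not on the box. This has two consequences. First, taking $k=\ell$,

$$\text{the law of }\mathbf N_{\ge s}\text{ given }(\mathbf N_\ell,\mathbf E)\text{ does not depend on the box.}\tag{3}$$

Second, the probability

$$p_k=P^k(\mathbf x_k,\dots,\mathbf x_\ell\mid\mathbf n_{\ge s},\mathbf e)$$

depends on $\mathbf n_{\ge s}$ only through $\mathbf n_{\ge k}$. Here and below we consider only values $(\mathbf n_{\ge s},\mathbf e)$ of positive probability.

Fix $\mathbf e$. A *cell* of level $k$ is a tuple $c_k=(\mathbf n_{\ge k},\mathbf d_k,\mathbf x_k,\dots,\mathbf x_\ell)$. Its *input* is $(\mathbf n_{\ge k},\mathbf d_k)$ and its weight is $p_k(c_k)$. Since $\mathbf D_{k+1}\subseteq\mathbf D_k\cup\mathbf L_k$, it restricts to a cell of each later level. At level $\ell+1$ there is a single empty cell, of weight one.

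**Claim 2.** *Fix an input at level $k$ and a cell $c_j$ with $j>k$. The cells with that input that restrict to $c_j$ have total weight at most $p_j(c_j)$.*

*Proof.* For $j=\ell+1$ the weights sum to one. Otherwise, if there are such cells, their total weight is the conditional probability under $P^k$ that $\mathbf D_j,\mathbf L_j,\dots,\mathbf L_\ell$ take their values in $c_j$.

Replace $\mathbf D_j$ by the constant $\mathbf d_j$ wherever it is an argument of a kernel or an input of the box. This does not change the joint probability of that event and $(\mathbf n_{\ge s},\mathbf e)$. Now drop the requirement $\mathbf D_j=\mathbf d_j$, which can only increase the probability. By Claim 1, levels $k,\dots,j-1$ are no longer ancestors of the remaining variables of the event. Summing them out by Prop. 1 gives its probability under $P^j$. Divide by $P(\mathbf n_{\ge s},\mathbf e)$. □

**Rounding.** Put $\theta=1/(2h+1)$. Independently mark each cell $c_k$ of positive weight, for $s\le k\le\ell$, with probability $\theta\,p_k(c_k)/p_{k+1}(c_{k+1})$. This is at most $\theta$ by Claim 2. A cell is *live* if it and all its nonempty restrictions are marked. In particular, $c_s$ is live with probability $\theta^hp_s(c_s)$.

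The marks define a rule for each level. If exactly one live cell has the given input, play its $\mathbf x_k$. Otherwise play a default value.

Condition on $c_s$ being live, and let $c_k$ be its restrictions. A *rival* is a cell $c'_k\ne c_k$ with the same input as $c_k$. Suppose that its restrictions first agree with those of $c_s$ at level $j>k$. It is then live with conditional probability $\theta^{j-k}p_k(c'_k)/p_j(c_j)$. By Claim 2, the expected number of live rivals is at most

$$\sum_{k=s}^{\ell}\sum_{j>k}\theta^{j-k}\le\frac{h\theta}{1-\theta}=\frac12.$$

If there is no live rival, the rules play the actions in $c_s$, level by level. Thus every outcome of the block is produced with at least $\theta^h/2$ times its conditional probability under the box.

**Backward induction over blocks.** Start with $g_1=\mathbb E[Y\mid pa(Y)]$. At the beginning of a later block, $g_s$ will be a nonnegative function of $\mathbf N_{s-1}\cup\mathbf A_s\subseteq\mathbf T_s$. By Claim 1, applied also to the preceding block, only actions of $\mathbf A_s$ are ancestors of its arguments or of $\mathbf I_s$. Lemma 1 gives

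$$\mathbb E[g_s\mid\mathbf I_s]=u(\mathbf N_s,\mathbf A_s),$$

with $u\ge0$ independent of the box.

Let $g_{\ell+1}(\mathbf n_\ell,\mathbf e)$ be the largest conditional expectation of $u$ obtainable with rules

$$\mathbf x_k=\sigma_k(\mathbf n_{\ge k},\mathbf d_k,\mathbf e),\qquad s\le k\le\ell.$$

By (3), this function does not depend on the box. Every rule has $(\mathbf n_\ell,\mathbf e)$ among its arguments, so one family of rules attains all these maxima. The rounding gives

$$\mathbb E[g_s]\le2(2h+1)^h\,\mathbb E[g_{\ell+1}].\tag{4}$$

A policy that follows the maximizing rules has $\mathbb E[g_s]=\mathbb E[g_{\ell+1}]$.

The actions in $\mathbf L_s\setminus\mathbf D_{s+1}$ are arguments of no rule of the block. We may therefore choose them last, to maximize $u$ given $\mathbf N_s$ and the other actions of $\mathbf A_s$. Every action $Z$ is now a function of $dep(Z)$ and of other actions. By Claim 1(i), these equations and the chance mechanisms form an acyclic system, with the blocks taken from last to first.

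An action $X$ of rank $k$ can evaluate its own equation, and that of every unseen action of rank at least $k$. It sees their chance arguments by (2). Their action arguments either lie in $\mathbf D_k\subseteq\mathbf C_X$ or have rank at least $k$, and so are seen or recomputed in turn. This defines a classical policy with scope $\mathcal S$. The solution of the acyclic system satisfies the rules of this policy, so it is the outcome of the policy.

After the last block, the expectation of $g$ does not depend on the box, and this policy attains it. Multiplying (4) over the blocks gives $\mu^{\rm ns}_{\mathcal S}\le(4n+2)^n\mu^*_{\mathcal S}$. □

### D.2 Scopes That Are Not Layered

We embed the game of Lemma 2, with questions $a\in\mathcal A$ for Alice and $b\in\mathcal B$ for Bob, and apply Lemma 3. All errors below can be made arbitrarily small.

If the layering is stuck at stage $k$, apply Lemma 4 to $\mathbf M=\mathbf A_k\setminus\mathbf L_k$. Case (b) would provide a pivot, so case (a) holds. Place the questions at $V$ and $V'$, and let Alice be one of $X,X'$ that does not see the other. This settles the stuck case.

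Assume now that the layering finishes and (2) fails. To give an action of rank $i$ a *pivot question*, we place the question at $Q_i$ and make it a message of stage $i$. No action of greater rank sees it, even in the generous game.

**The password test.** Let $\alpha:\mathcal B\to\Omega$ be a uniform table and put $\beta=(b,\alpha(b))$. Suppose that the following hold.

- The table $\alpha$ is a message.
- Bob sees $\beta$, but neither $\alpha$ nor $a$.
- Alice sees $a$, but neither $\beta$ nor Bob. She may see $\alpha$.

Bob adds a pair $(b',w)$ to his answer. The players are paid if $w=\alpha(b')$ and they win on the questions $(a,b')$. Entangled players always succeed.

Classically, for each fixed answer of Alice, a claim $b'\ne b$ passes with probability at most $1/|\Omega|$. A union bound over her answers makes false claims negligible for large $\Omega$. For true claims, condition on $\alpha$ and apply Lemma 2.

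**Case 1.** *Some $X$ sees neither $Z\in\mathbf L_j$ nor some $V\in\mathbf N_j$, and $X$ has rank at most $j$.* Its rank is then less than $j$. Let $X$ be Alice, with a pivot question, and let $Z$ be Bob. Place $\beta$ at $V$. Make $\alpha$ a message of stage $j$, drawn from its law given $\beta$. The password test applies.

From now on assume that Case 1 does not occur. The failure of (2) then involves some $V\in\mathbf N_j$, where $j$ lies in the block of $Z$ and exceeds the rank of $Z$. Let $s$ be the first level of this block. The next lemma lets $V$ act as a noisy reading of a secret held at level $s$.

**Lemma 5** (Simulated correlation). *Let $(S_\beta)$ be a finite family of nonempty subsets of a finite set $\Lambda$, all of the same size. Let $\beta$ be uniform, and let $\alpha$ be uniform in $S_\beta$. With arbitrarily small error in both values, a game may use $(\alpha,\beta)$ as follows.*

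- *The payoff may depend on $\alpha$.*
- *Every action of rank in $[s,j]$ that sees $V$ learns $\beta$. If its rank is $s$, it also learns $\alpha$.*
- *For the classical bound, only actions that see $V$ have access to $\beta$, and only actions of rank at most $s$ have access to $\alpha$.*

*Proof.* Take a descent from $X^\circ\in\mathbf L_s$ to $Z^\circ\in\mathbf L_j$. The action $X^\circ$ does not see its descendant $Z^\circ$. Since Case 1 does not occur, it sees $V$. For $s<k\le j$, some action of the descent lies in $\mathbf D_k$ and is thus seen by all of $\mathbf L_k$.

For a large $G$, draw independent copies $\beta_1,\dots,\beta_G$ of $\beta$. Draw a uniform bijection $\lambda$ from

$$(\{0\}\times\Lambda)\ \cup\ \{(g,z):1\le g\le G,\ z\in S_{\beta_g}\}$$

to a fixed set $F$ of the same size. For $g\ge1$, define an injection $t_g:\Lambda\to F$ by

$$t_g(z)=\begin{cases}\lambda(g,z)&\text{if }z\in S_{\beta_g},\\ \lambda(0,z)&\text{otherwise.}\end{cases}$$

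Let $\rho$ assign an independent uniform password to every injection $\Lambda\to F$. Place $\lambda$, the $\beta_g$, and the passwords $\rho(t_g)$ at $V$. Make the whole table $\rho$ a message of stage $j$. Give $X^\circ$ a uniform pivot question $f\in F$.

Each action of the descent also answers an injection, and $Z^\circ$ answers a password. The payoff is zero unless all these injections equal some $t$, the password is $\rho(t)$, and $f$ is in the image of $t$. It then uses $t^{-1}(f)$ as the value of $\alpha$.

Write $\lambda^{-1}(f)=(g,\alpha)$. For large $G$ the event $g=0$ is negligible. Otherwise $X^\circ$ can answer $t_g$, the descent can copy it, and $Z^\circ$ can supply its password. With $\beta=\beta_g$, the pair $(\alpha,\beta)$ has the required law. An action that sees $V$ learns $\beta$ from $t_g$, and learns both variables from $f$. This proves the first two properties.

For the classical bound, take a union bound over the answers of the other actions. With long passwords, the probability that $Z^\circ$ gives a valid password for an injection outside $\{t_1,\dots,t_G\}$ is negligible. If $g\ne0$, only $t_g$ among these has $f$ in its image. Up to a negligible error, we may therefore replace the added answers by the intended ones.

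Given $g\ne0$, the injection $t_g$ is uniform and independent of $(\alpha,\beta)$, and $\rho$ is independent of all three. Treat $t_g$ and $\rho$ as shared randomness. Then $f=t_g(\alpha)$ can be computed from $\alpha$. Given $\beta$, $t_g$ and $\rho$, the data at $V$ are independent of $\alpha$. They can thus be generated from $\beta$ and further shared randomness. □

**Case 2.** *Some action $X'$ of rank in $(s,j)$ does not see $V$.* Since Case 1 does not occur, $X'$ sees every action of $\mathbf L_j$. Let one of those be Alice. Let $X'$ be Bob, with a pivot question. Apply Lemma 5 with singletons, so that $\alpha=\beta=a$.

Bob has access to neither $\alpha$ nor $\beta$. Alice sees neither $b$ nor Bob. Lemma 2 applies.

We may now assume that every action of rank in $(s,j]$ sees $V$. The action $X$ that violates (2) then has rank at most $s$.

**Case 3.** *Some action of rank at most $s$ sees neither $V$ nor some action of rank in $(s,j]$.* Let the former be Alice, with a pivot question, and let the latter be Bob. Apply Lemma 5 to the sets $S_{(b,w)}=\{\alpha\in\Omega^{\mathcal B}:\alpha(b)=w\}$. The password test applies.

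**Case 4.** *None of the preceding cases occurs.* Then $Z$ has rank $s$, since otherwise $X$ and $Z$ would fall under Case 3. As $dep(Z)\ne\mathbf N_s$, we have $Z\in\mathbf D_{s+1}$. Take $Z'\in\mathbf L_{s+1}$, which sees both $Z$ and $V$.

Because Case 3 does not occur, $X$ sees $Z'$. For the same reason $Z$ sees $V$, since it cannot see its child $Z'$. Recall that $X$ sees neither $Z$ nor $V$.

Let $Z'$ be Alice, and let $X$ be Bob, with a pivot question. We force $Z$ to tell Alice her question. For a large $M$, draw independently and uniformly

$$\text{an injection }\beta:\mathcal A\times[M]\to\Omega,\qquad\tau:\mathcal A\to[M],\qquad a\in\mathcal A.$$

Put $w=\beta(a,\tau(a))$ and $\alpha=(w,\tau)$. Given $\beta$, the variable $\alpha$ is uniform on a set of size $|\mathcal A|M^{|\mathcal A|}$, so Lemma 5 applies.

The action $Z$ answers a position $(a',m')$, and Alice adds a password to her answer. The team is paid if $m'=\tau(a')$, the password is $w$, and Alice and Bob win on the questions $(a',b)$. Since $Z$ learns $\alpha$ and $\beta$, it can answer $\beta^{-1}(w)$. Alice then reads $w$ from $\beta$, and the entangled players win.

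Classically, after fixing shared randomness, Alice's password is a function $\varphi(\beta,a',m')$. Success with $a'\ne a$ requires

$$\varphi(\beta,a',\tau(a'))=\beta(a,\tau(a)).$$

Given $\beta$, $a$ and $\tau(a')$, the right side is uniform on $M$ values. The probability that this equation holds for any $a'\ne a$ is therefore at most $|\mathcal A|/M$.

Up to this error, we may replace the answer of $Z$ by $(a,\tau(a))$ and Alice's password by $w$. Condition on $\alpha$. The questions $a$ and $b$ are still independent and uniform. Alice's information can be generated from $a$ and independent randomness. Bob learns only $b$ and Alice's answer in the game. Lemma 2 applies, and this completes the proof. □
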